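# Polynomial-time bidirectional retrieval approaching the Shannon capacity of Hebbian synapses for graded or topographic addresses

Claude

*Autonomous unpublished manuscript*

## Abstract

For the bidirectional Willshaw model, Sommer and Palm (1999) obtained a search capacity of $(3\ln 2)/4\approx0.52$ bit/synapse from half-erased cues, and gave $\ln 2\approx0.69$ as the bound for all parameter settings. We show that polynomial-time retrieval can pass both values. We consider an $n\times n$ matrix storing random content patterns with $b$ active units, where $n^{1-\theta}\le b=o(n)$ for a fixed $\theta<1/2$, under random addresses with activity of order $\log(n/b)$. A new strategy, explaining-away bidirectional (EB) retrieval, needs $O(n^4)$ operations and a cue with three correct units among at most $\sqrt n$ active ones. It returns the address exactly with probability tending to one, and the content with vanishing relative error. For uniform addresses of equal activity, its search capacity comes arbitrarily close to $\ln2$. If the addresses are graded (several activity levels) or topographic (equal activity, confined to windows), it comes arbitrarily close to **1 bit/synapse**, with the learning rule unchanged. With such addresses and independent synaptic noise of known law, it approaches the Shannon capacity of a single synapse, which is optimal. For uniform addresses of equal activity and a small fixed ratio $b/n$, a variant exceeds 0.704 bit/synapse. The results are asymptotic and do not cover logarithmic activity in both layers.

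*Keywords:* Bidirectional associative memory; Willshaw model; Information efficiency; Unreliable synapses; Group testing

## Nomenclature

| Symbol | Meaning |
|---|---|
| $n$, $M$ | units per layer, number of memories |
| $a$, $b$ | largest address activity, content activity |
| $q$, $\Lambda$ | $b/n$ and $\log(1/q)$ |
| $C_{ij}$, $Z_{ij}$ | learned and observed synaptic value |
| $W_0$, $W_1$ | law of $Z_{ij}$ given $C_{ij}=0$ or $1$ |
| $L$, $R$ | number of memory classes and of address regions |
| $A$, $A_c$, $S$ | output, completion and search capacity |
| $I_{\max}$ | Shannon capacity of one synapse |
| $h$, $H$, $D$ | binary entropy, entropy, relative entropy |

Information is measured in bits, and $\log=\log_2$.

## 1. Introduction

The binary learning matrix of Steinbuch (1961) is among the oldest neural associative memories. Willshaw et al. (1969) and Palm (1980) showed that a single threshold step extracts $\ln2$ bit/synapse from it, provided that the patterns are sparse and the cue is free of errors. Kosko (1987) introduced the bidirectional associative memory (BAM), in which activity also flows back to the address layer. Sommer and Palm (1999) studied this idea in the Willshaw matrix. They defined the search capacity, which counts both mapping and completion, and found the asymptotic value $(3\ln2)/4$ for cues lacking half of their units. From a recognition argument they concluded that no choice of parameters gives more than $\ln2$. They also proposed crosswise bidirectional (CB) retrieval, and analyzed its first step with the matrix elements treated as independent.

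Later work has kept the value $\ln2$. Knoblauch and Palm (2020) found the same limit for iterative retrieval with block codes. Compression of a nearly empty or nearly full matrix gives one bit per bit of compressed storage (Knoblauch, 2003; Knoblauch et al., 2010), but the information per synapse then tends to zero. Rigorous capacity results for threshold and winner-take-all dynamics are due to Gripon et al. (2016), and Löwe and Vermet (2026) treat higher-order synapses. We know of no polynomial-time retrieval rule that has been shown to exceed $\ln2$ bit/synapse asymptotically in the Willshaw matrix.

This paper gives such a rule for random memories whose content activity is $o(n)$ but at least $n^{1-\theta}$, with $\theta<1/2$. The rule first reads the stored addresses off the matrix. It then decodes the memories class by class, discounting the synapses that earlier classes already explain. For graded or topographic addresses, its efficiency approaches the Shannon capacity of the synapse, even if the cue has only three correct units. The analysis covers the complete retrieval process and keeps all dependencies between matrix elements.

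Several ingredients come from other fields.

- Given the addresses, a matrix column is an instance of group testing, and $\ln2$ is the rate of the simplest decoder for that problem (Aldridge et al., 2019).
- The closest results are those of Coja-Oghlan et al. (2021, 2024). They reach the Shannon limit of group testing in polynomial time, with spatially coupled test designs that are *known* to the decoder. Our topographic addresses, and the idea of weighting a test according to earlier decisions, are taken from their work.
- Graded addresses are an analogue of power allocation with successive cancellation on Gaussian channels (Joseph and Barron, 2014; Ahmadi and Duman, 2021).
- Intersection sizes were obtained from the frequencies of joint zeros, by inclusion–exclusion, by Chen et al. (2022). Halpern and Sontag (2013) use such moments for noisy-OR networks.

The contribution here is the capacity theorem for the associative memory, where the addresses are unknown and must come from the same noisy synapses as the contents. The proof also shows that graded activities can replace spatial coupling.

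Section 2 describes the model and the memory ensembles. Section 3 defines EB retrieval. The main theorem is stated in Section 4.2 and proved in Sections 4.3–4.5, and Section 4.6 treats uniform addresses of equal activity. Section 5 gives numerical values of the limits, and Section 6 discusses implications and restrictions.

## 2. The associative memory model

### 2.1. The Willshaw matrix and its synapses

A memory is a pair of an address $x^\mu$ and a content $y^\mu$, both in $\{0,1\}^n$. A pattern is identified with its set of active units. Clipped Hebbian learning of $M$ memories gives

$$C_{ij}=\max_{\mu}x_i^\mu y_j^\mu. \tag{1}$$

Retrieval has access to values $Z_{ij}$ in a fixed finite alphabet. Given $C$, they are drawn once and independently, from a law $W_0$ where $C_{ij}=0$ and from a law $W_1\neq W_0$ where $C_{ij}=1$. Values that are impossible under both laws are omitted from the alphabet. The usual model with *reliable synapses* is the case $Z=C$. Flipped, failed and missing synapses are further examples.

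We write

$$Q_s=e^{-s}W_0+(1-e^{-s})W_1$$

for the law of a synapse that has been hit by a Poisson number of memories with mean $s$. For $s>0$, all probabilities $Q_s(z)$ are positive.

### 2.2. Memory ensembles

All patterns are drawn independently. Each content is a uniformly chosen set of $b=qn$ units. Throughout we assume

$$n^{-\theta}\le q\le 1/2\qquad\text{for a fixed }\theta<1/2. \tag{2}$$

By the *sparse limit* we mean $n\to\infty$ and $q\to0$ under (2).

The address layer is divided into $R$ regions of $n/R$ units, and the memories into $L$ classes. A *design* consists of constants $\kappa_\ell>0$ and $c_{\ell r}\ge0$, such that the vectors $(c_{\ell1},\dots,c_{\ell R})$ are nonzero and pairwise distinct. Put

$$M_\ell=\Big\lfloor\frac{\kappa_\ell n}{q\Lambda}\Big\rfloor,\qquad a_{\ell r}=\lceil c_{\ell r}\Lambda\rceil. \tag{3}$$

Class $\ell$ contains $M_\ell$ memories. Each of its addresses has $a_{\ell r}$ uniformly chosen units in region $r$, independently for different regions. In the sparse limit, the largest address activity satisfies $a=\Theta(\Lambda)$, and $Mqa=O(n)$. For large $n$, the class of an address can be read from its activities in the regions.

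Three kinds of design will be used.

- **Standard:** $L=R=1$. The addresses are uniform and have equal activity.
- **Graded:** $R=1$. The addresses are uniform, and their activity depends on the class.
- **Topographic:** $R=L+d-1$. Class $\ell$ uses the window of regions $\ell,\dots,\ell+d-1$, and all addresses have equal activity.

The *load* of class $\ell$ in region $r$ is $\tau_{\ell r}=R\kappa_\ell c_{\ell r}$. This is the limit of $M_\ell\,q\,a_{\ell r}R/n$, the mean number of hits of the class on one synapse of the region. The earlier and the remaining load are

$$\lambda_{\ell r}=\sum_{k<\ell}\tau_{kr},\qquad s_{\ell r}=\sum_{k\ge\ell}\tau_{kr}. \tag{4}$$

### 2.3. Cues

The cue $\tilde x^\mu$ is produced from $x^\mu$ by any mechanism that is independent of the other patterns and of the synaptic noise. Cues are *admissible* if they have at most $\sqrt n$ active units and if, with probability $1-o(1)$ uniformly in $\mu$, at least three of these belong to $x^\mu$. In the sparse limit, a half-erased address is admissible. So is a cue with three correct units and $\lfloor\sqrt n\rfloor-3$ false alarms.

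## 3. Explaining-away bidirectional (EB) retrieval

The procedure knows $q$, the design and the laws $W_0,W_1$. Apart from these, it sees only $Z$ and the cue.

### 3.1. The address phase

Choose $z_0$ with $W_0(z_0)\ne W_1(z_0)$, and let

$$\varphi(z)=\frac{\mathbf 1[z=z_0]-W_1(z_0)}{W_0(z_0)-W_1(z_0)}.$$

Given $C$, the mean of $\varphi(Z_{ij})$ is $1-C_{ij}$. For nonempty sets $V$ and $U$ of at most four address units, define

$$F(V)=\frac1n\sum_{j=1}^n\prod_{i\in V}\varphi(Z_{ij}), \tag{5}$$

$$\hat u(U)=\frac1{\ln(1-q)}\sum_{\emptyset\ne V\subseteq U}(-1)^{|V|+1}\ln F(V). \tag{6}$$

Call $U$ *linked* if all values $F(V)$ in (6) are positive and $\hat u(U)>1/2$. Every linked triple $U$ is completed to

$$x(U)=U\cup\{i\notin U:\ U\cup\{i\}\text{ is linked}\}.$$

The pattern $x(U)$ is put on a list if $U$ consists of its three lowest indices. The listed pattern with the largest overlap with the cue is the retrieved address.

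For reliable synapses, $F(V)$ is a linear combination of overlaps of up to four rows. The overlap of four rows is a conditional link in the sense of Sommer and Palm (1999): it is the link between two of the units, given the one-step response to the other two. The address phase thus rests on the same quantities as CB retrieval.

### 3.2. The content phase

Fix $\eta>0$. Each column $j$ is treated separately. For $\ell=1,\dots,L$, the components $\hat y_j^\nu$ of all listed addresses of class $\ell$ are decided in two steps.

**Backward step.** Put $\hat E_i=1$ if unit $i$ lies in an address $x^\nu$ of an earlier class with $\hat y_j^\nu=1$, and $\hat E_i=0$ otherwise. For $i$ in a region $r$ with $c_{\ell r}>0$, set

$$w_i=\begin{cases}1&\text{if }\hat E_i=1,\\ W_1(Z_{ij})/Q_{s_{\ell r}}(Z_{ij})&\text{if }\hat E_i=0.\end{cases} \tag{7}$$

Let $\bar w_r$ be the mean of the $w_i$ over region $r$.

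**Forward step.** Put $\hat y_j^\nu=1$ if and only if

$$\prod_{i\in x^\nu}w_i>q^{-1-\eta}\prod_{r:\,c_{\ell r}>0}\bar w_r^{\,a_{\ell r}}. \tag{8}$$

After taking logarithms, (8) compares a dendritic sum with a threshold. Synapses that are already explained contribute zero to this sum.

The output is the pattern $\hat y$ belonging to the retrieved address. If it has more than $2b$ active units, it is replaced by the zero pattern.

### 3.3. Cost of retrieval

The procedure stops with output zero if more than $Ma^3$ triples are linked. It also stops if the list does not consist of exactly $M_\ell$ addresses of each class.

Testing all triples takes $O(n^4)$ arithmetic operations, counting a logarithm as one operation. Completing the linked triples takes $O(Ma^3n^2)=o(n^4)$. The list does not depend on the cue. Once it is available, a retrieval takes $O(n(n+Ma))=O(n^2/q)$ operations.

Only the list and the variables of one column have to be held at any time. These are $O(n/q)=o(n^{3/2})$ numbers, so the working memory is negligible compared with the matrix.

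## 4. Model analysis

### 4.1. Definitions

We use the performance measures of Sommer and Palm (1999). Let $\alpha$ and $\beta$ be the probabilities of a false alarm and of a miss in the retrieved content, averaged over memories and components. The transinformation $t(q,\alpha,\beta)$ is the mutual information between a stored and a retrieved component at a uniformly chosen position $(\mu,j)$. The output and search capacities are

$$A=\frac{Mn\,t(q,\alpha,\beta)}{n^2},\qquad S=A+A_c. \tag{9}$$

The completion capacity $A_c$ is $M/n$ times the gain in transinformation per address component from cue to output. Hence $|A_c|\le Mh(a/n)/n$. All ensembles in this paper have $M=O(n/q)$ and $a=O(\log n)$, so that $A_c=O(\log^2n/b)$ and $S=A+o(1)$.

The synapse enters through the functions

$$I(T)=H(Q_T)-e^{-T}H(W_0)-(1-e^{-T})H(W_1),\qquad J(\lambda,s)=e^{-\lambda}D(W_1\Vert Q_s). \tag{10}$$

Here $I(T)$ is the mutual information between $C_{ij}$ and $Z_{ij}$ at matrix density $1-e^{-T}$. Its maximum $I_{\max}$ is the Shannon capacity of the synapse, and is attained at some $T\in(0,\infty)$. Finally, let

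$$I_L(T)=\frac TL\sum_{k=1}^LJ\Big(T-\frac{kT}L,\ \frac{kT}L\Big). \tag{11}$$

### 4.2. Asymptotic information efficiency

**Theorem.** (EB retrieval: search capacity.) *Consider the sparse limit with admissible cues. Fix $T>0$, $\eta>0$ and integers $L,d\ge1$. There are a graded design with $L$ classes, and a topographic design with $L$ classes and window width $d$, for which the following holds.*

*EB retrieval uses $O(n^4)$ operations. Uniformly in $\mu$, it returns $x^\mu$ exactly with probability $1-o(1)$, and it returns $y^\mu$ with an expected number $o(b)$ of wrong components. The search capacity satisfies*

$$S\to\frac{I_L(T)}{1+2\eta}\quad\text{(graded)},\qquad S\to\frac L{L+d-1}\cdot\frac{I_d(T)}{1+2\eta}\quad\text{(topographic)}. \tag{12}$$

*Moreover,*

$$I(T)-h(1-e^{-T/L})\le I_L(T)\le I(T). \tag{13}$$

*Hence, for every $\varepsilon>0$, either kind of design can achieve $\lim S>I_{\max}-\varepsilon$.*

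For reliable synapses, $I_{\max}=1$ and $I_1(\ln2)=\ln2$. The case $L=1$ of the graded design is the standard ensemble. There, every admissible cue already gives a capacity arbitrarily close to $\ln 2$.

The limit $I_{\max}$ cannot be improved, even by changing the learning rule.

**Proposition 4.1.** (Binary synapses: upper bound.) *Assume (2), $M=O(n/q)$ and $a=O(\log n)$. For every learning rule that produces a binary $n\times n$ matrix, and for every retrieval rule, $S\le I_{\max}+o(1)$.*

**Proof.** Let $Y$ be the family of contents. Let $\mathcal O$ consist of the addresses, the cues and any randomness used in retrieval. Then $\mathcal O$ is independent of $Y$, and $Z$ depends on $(Y,\mathcal O)$ only through $C$. By data processing,

$$H(Y)-H(Y\mid Z,\mathcal O)\le n^2I_{\max}.$$

We have $H(Y)=M\log\binom nb\ge M[nh(q)-\log(n+1)]$. The outputs are functions of $(Z,\mathcal O)$, so

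$$H(Y\mid Z,\mathcal O)\le\sum_{\mu,j}H(y_j^\mu\mid\hat y_j^\mu)\le Mn[h(q)-t(q,\alpha,\beta)].$$

The last step holds because conditioning on the position $(\mu,j)$ cannot increase entropy. Therefore $A\le I_{\max}+M\log(n+1)/n^2=I_{\max}+o(1)$. ∎

### 4.3. Combinatorial analysis of the address phase

Let $u(U)$ be the number of stored addresses that contain $U$. For a single unit, this is the unit usage of Buckingham and Willshaw (1992). The next proposition shows that (6) determines $u(U)$. It does not require $q\to0$.

**Proposition 4.2.** (Address phase: exact recovery.) *Assume (2) and $Mqa=O(n)$. Let the addresses be independent, with activities between $3$ and $a=O(\log n)$. Suppose that, for a constant $R$,*

$$P[U\subseteq x^\nu]\le(Ra/n)^{|U|}\qquad\text{for all }\nu\text{ and all }|U|\le3. \tag{14}$$

*Then, with probability $1-o(1)$, the list of Section 3.1 is exactly the set of stored addresses. An admissible cue for $\mu$ selects $x^\mu$ with probability $1-o(1)$, uniformly in $\mu$.*

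Every design of Section 2.2 satisfies these assumptions in the sparse limit.

**Proof.** Put $\delta=(1/2-\theta)/10$.

*Overlaps.* By (14), the expected number of pairs of addresses with three common units is at most

$$M^2a^3(Ra/n)^3=O\big(a^4/(q^2n)\big)=o(1).$$

So, with probability $1-o(1)$, no triple lies in two addresses.

*Usages.* Each $u(\{i\})$ is a sum of independent indicators, with mean at most $K/q$ for a constant $K$. Thus $P[u(\{i\})\ge k]\le(eK/(qk))^k$. For $k=\lceil\delta\ln n/q\rceil$ and large $n$, this is at most

$$\big(eK/(\delta\ln n)\big)^{\delta\ln n}=o(1/n).$$

So, with probability $1-o(1)$, all usages are below $\delta\ln n/q$.

Condition on addresses with these two properties. Let $v(V)$ be the number of addresses that meet $V$. Since $1-q\ge e^{-2q}$, we have

$$(1-q)^{v(V)}\ge n^{-8\delta}\qquad\text{for }|V|\le4.$$

*Concentration.* Let $N_j=\prod_{i\in V}(1-C_{ij})$. This is the indicator that $j$ belongs to none of the $v(V)$ contents whose addresses meet $V$. Its mean is $(1-q)^{v(V)}$.

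The indicators of a uniformly chosen $b$-set are negatively associated. This property is preserved under independent unions and under nonincreasing functions of disjoint subfamilies (Joag-Dev and Proschan, 1983). Hence the $N_j$ are negatively associated, and Hoeffding's inequality holds for their sum (Dubhashi and Ranjan, 1998). The average of the $N_j$ is therefore within $n^{\delta-1/2}$ of $(1-q)^{v(V)}$, except with probability $2\exp(-2n^{2\delta})$.

Given $C$, the $n$ products in (5) are independent and bounded, with means $N_j$. By Hoeffding's inequality again, $F(V)$ is within $n^{\delta-1/2}$ of the average of the $N_j$, except with probability $\exp(-\Omega(n^{2\delta}))$.

Take a union bound over the $O(n^4)$ sets $V$. With probability $1-o(1)$, all of them satisfy

$$\left|\frac{F(V)}{(1-q)^{v(V)}}-1\right|\le2n^{9\delta-1/2}=2n^{-\theta-\delta}\le2qn^{-\delta}.$$

*Recovery.* Inclusion–exclusion gives

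$$u(U)=\sum_{\emptyset\ne V\subseteq U}(-1)^{|V|+1}v(V).$$

Since $|\ln(1-q)|\ge q$, it follows that $\hat u(U)=u(U)+O(n^{-\delta})$, uniformly in $U$. For large $n$, a triple or quadruple is thus linked exactly when it lies in a stored address. A linked triple $U$ lies in only one address, so $x(U)$ is that address. Every address is listed once, and the procedure does not stop early.

*Selection.* The cue for $\mu$ contains at most $n^{3/2}$ triples and is independent of the other addresses. The probability that another address contains one of these triples is at most

$$Mn^{3/2}(Ra/n)^3=O\big(a^2/(q\sqrt n)\big)=o(1).$$

Outside this event, all other addresses have overlap at most two with the cue. The overlap of $x^\mu$ is at least three with probability $1-o(1)$. ∎

### 4.4. Error analysis of the content phase

We analyze the content phase when it is given the true list of addresses. By Proposition 4.2, this agrees with the actual procedure outside an event of vanishing probability. We do not condition on that event.

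**Proposition 4.3.** (Content phase: error probabilities.) *In the sparse limit, let the design satisfy*

$$\rho_\ell:=\sum_{r:\,c_{\ell r}>0}c_{\ell r}J(\lambda_{\ell r},s_{\ell r})>1+\eta\qquad\text{for all }\ell. \tag{15}$$

*If (7) and (8) are applied to the true addresses, then every decision has false alarm probability at most $q^{1+\eta}$. The miss probabilities tend to zero, uniformly over memories and columns.*

**Proof.** Fix a column $j$, and call a memory $\nu$ *active* if $y_j^\nu=1$. Memories are active independently with probability $q$, and independently of the addresses. By symmetry, the error probabilities depend only on the class. Let $\mu$ belong to class $\ell$. Below, $r$ ranges over the regions with $c_{\ell r}>0$.

*False alarms.* The weights for class $\ell$ are functions of column $j$ of $Z$ and of the addresses of earlier classes. If $\mu$ is inactive, $x^\mu$ has no influence on this column. Given that $\mu$ is inactive, $x^\mu$ is therefore independent of the weights.

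Maclaurin's inequality states that, for nonnegative numbers, the average product over all $k$-subsets is at most the $k$th power of the mean (Hardy et al., 1952). Applied in each region, it gives

$$\mathbb E\Big[\prod_{i\in x^\mu}w_i\ \Big|\ w,\ \mu\text{ inactive}\Big]\le\prod_r\bar w_r^{\,a_{\ell r}}.$$

By Markov's inequality, (8) holds with probability at most $q^{1+\eta}$. If the right side above is zero, the product vanishes almost surely and (8) fails. Note that this bound holds whatever errors were made in earlier classes.

*Misses.* Let $\beta_k$ be the miss probability in class $k$. We use induction on $\ell$, and assume $\beta_k\to0$ for all $k<\ell$.

Let $E_i$ indicate that $i$ lies in an active address of a class before $\ell$. Let $w_i^*$ be the weight (7) computed from $E_i$ in place of $\hat E_i$. All weights take values in a fixed finite set. So there is a constant $K$ such that every nonzero weight lies between $2^{-K}$ and $2^K$.

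**Step 1: few synapses are wrongly marked.** Let $B=\{i:E_i\ne\hat E_i\}$. Every unit of $B$ lies in an earlier address whose decision is wrong. Therefore

$$\mathbb E|B|\le a\sum_{k<\ell}M_k(q\beta_k+q^{1+\eta})=o(n).$$

**Step 2: the normalization is negligible.** Take $g\in\{1,2\}$ distinct units of region $r$. The probability that no active address of class $k$ contains any of them is

$$\Big[1-(g+o(1))\,q\,\frac{a_{kr}R}n\Big]^{M_k}\longrightarrow e^{-g\tau_{kr}}. \tag{16}$$

Thus the events that a class covers one unit and that it covers the other are asymptotically independent. Different classes are exactly independent.

It follows that $P[E_i=0]\to e^{-\lambda_{\ell r}}$. Given $E_i=0$, the law of $Z_{ij}$ tends to $Q_{s_{\ell r}}$. The pairs $(E_i,Z_{ij})$ at two distinct units of the region are asymptotically independent. Consequently

$$\mathbb Ew_i^*\to1-e^{-\lambda_{\ell r}}+e^{-\lambda_{\ell r}}\sum_zW_1(z)=1,$$

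and the covariances of the $w_i^*$ tend to zero. By Chebyshev's inequality, their mean over the region tends to one in probability. This mean differs from $\bar w_r$ by at most $2^KR|B|/n$. Step 1 now gives $\bar w_r\to1$ in probability.

We need the same statement given that $\mu$ is active. For $\varepsilon>0$, let $G$ be the event that $|\bar w_r-1|>\varepsilon$ for some $r$. Let $N$ be the number of active memories in class $\ell$, a binomial variable with mean $M_\ell q\to\infty$. By symmetry within the class and the Cauchy–Schwarz inequality,

$$P[G\mid\mu\text{ active}]=\frac{\mathbb E[N\mathbf 1_G]}{\mathbb EN}\le\frac{(\mathbb EN^2)^{1/2}}{\mathbb EN}\,P[G]^{1/2}\to0.$$

Given that $\mu$ is active, $\Lambda^{-1}\sum_ra_{\ell r}\log\bar w_r$ therefore tends to zero in probability.

**Step 3: the ideal dendritic sum.** Condition on $x^\mu$ and on $\mu$ being active. This does not change the law of the $E_i$. For $i\in x^\mu$ we have $C_{ij}=1$. The corresponding $Z_{ij}$ are thus independent with law $W_1$, and independent of the $E_i$. In particular, $w_i$ and $w_i^*$ are almost surely nonzero on $x^\mu$.

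For the units of $x^\mu$ in region $r$, the variables

$$\log w_i^*=(1-E_i)\log\frac{W_1(Z_{ij})}{Q_{s_{\ell r}}(Z_{ij})}$$

are bounded by $K$. By (16), their means tend to $J(\lambda_{\ell r},s_{\ell r})$ and their covariances tend to zero. Since $a_{\ell r}\to\infty$, Chebyshev's inequality yields

$$\Lambda^{-1}\sum_{i\in x^\mu}\log w_i^*\to\rho_\ell\qquad\text{in probability}.$$

**Step 4: the effect of earlier errors.** For active $\mu$, the sums of $\log w_i$ and of $\log w_i^*$ over $x^\mu$ differ by at most $2K|x^\mu\cap B|$.

Let $X_i$ be the number of active addresses of class $\ell$ that contain $i$. It is binomial with bounded mean, so $\sum_i\mathbb EX_i^2=O(n)$. By symmetry, Cauchy–Schwarz and Step 1,

$$M_\ell q\ \mathbb E\big[\,|x^\mu\cap B|\ \big|\ \mu\text{ active}\big]=\mathbb E\sum_{i\in B}X_i\le(\mathbb E|B|)^{1/2}\Big(\sum_i\mathbb EX_i^2\Big)^{1/2}=o(n).$$

No independence between $B$ and the $X_i$ is needed here. Since $M_\ell q\sim\kappa_\ell n/\Lambda$, the conditional expectation on the left is $o(\Lambda)$.

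Combining Steps 2–4, given that $\mu$ is active,

$$\Lambda^{-1}\Big(\sum_{i\in x^\mu}\log w_i-\sum_ra_{\ell r}\log\bar w_r\Big)\to\rho_\ell>1+\eta\qquad\text{in probability}.$$

So (8) holds with probability tending to one, that is, $\beta_\ell\to0$. The number of classes is fixed, and the induction is complete. ∎

### 4.5. Choice of the design

Condition (15) gives each class the information that remains after the earlier classes have been explained. The next proposition, a form of the chain rule, shows that these shares add up to the full information of the synapse.

**Proposition 4.4.** (Synaptic information: decomposition over classes.) *For $s>0$, the function $J(\lambda,s)$ is positive and decreasing in both arguments. The function $f(s)=J(T-s,s)$ is strictly decreasing on $(0,T]$, and*

$$I(T)=\int_0^TJ(T-s,s)\,ds. \tag{17}$$

*Furthermore, (13) holds.*

**Proof.** For $0\le\omega<1$, let

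$$\psi(\omega)=D\big(W_1\,\Vert\,(1-\omega)W_1+\omega W_0\big).$$

This function is nonnegative and vanishes at zero. It is strictly convex, because $W_1(z)>W_0(z)$ for some $z$. Hence both $\psi(\omega)$ and $\psi(\omega)/\omega$ are positive and strictly increasing on $(0,1)$. The monotonicity claims follow from

$$J(\lambda,s)=e^{-\lambda}\psi(e^{-s}),\qquad f(s)=e^{-T}\psi(e^{-s})/e^{-s}.$$

Since $dQ_s/ds=W_1-Q_s$, we have

$$\frac d{ds}H(Q_s)=D(W_1\Vert Q_s)+H(W_1)-H(Q_s).$$

The function $\Gamma(s)=e^{-s}H(W_0)+(1-e^{-s})H(W_1)$ satisfies $\Gamma'=H(W_1)-\Gamma$. Subtracting the two equations gives

$$I'(s)=D(W_1\Vert Q_s)-I(s).$$

As $I$ is continuous at zero with $I(0)=0$, integration of $(e^sI(s))'$ proves (17).

Put $\tau=T/L$. Then $I_L(T)=\tau\sum_{k=1}^Lf(k\tau)$. Since $f$ is positive and decreasing,

$$I(T)\ge I_L(T)\ge\int_\tau^Tf(s)\,ds=I(T)-e^{-(T-\tau)}I(\tau).$$

The bound $I(\tau)\le h(1-e^{-\tau})$ now gives (13). ∎

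**Proof of the Theorem.** We first show that every design satisfying (15) has the stated error bounds and

$$S\to\sum_\ell\kappa_\ell.$$

With the true list, Proposition 4.3 gives an expected number $o(b)$ of wrong components in each content. Replacing an output with more than $2b$ active units by zero only reduces its error, since $|y^\mu|=b$. By Proposition 4.2, the list or the selected address is wrong with probability $o(1)$. In that case the error is still at most $3b$. The actual procedure thus makes $o(b)$ errors in expectation.

The error probability per component is therefore $o(q)$. By Fano's inequality,

$$h(q)\ge t(q,\alpha,\beta)\ge h(q)-h(o(q))=(1-o(1))\,h(q).$$

Since $h(q)\sim q\Lambda$, equations (3) and (9) give $S\to\sum_\ell\kappa_\ell$. The operations were counted in Section 3.3. It remains to construct the two designs.

*Graded design.* Let $R=1$ and $\tau=T/L$. Put

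$$c_{\ell1}=\frac{1+2\eta}{f((L-\ell+1)\tau)},\qquad\kappa_\ell=\frac\tau{c_{\ell1}}.$$

The $c_{\ell1}$ are distinct by Proposition 4.4. Every class has load $\tau$, so $s_{\ell1}=(L-\ell+1)\tau$ and $\lambda_{\ell1}=T-s_{\ell1}$. Hence $\rho_\ell=1+2\eta$, and

$$\sum_\ell\kappa_\ell=\frac{I_L(T)}{1+2\eta}.$$

*Topographic design.* Let $R=L+d-1$ and $\tau=T/d$. Put

$$c=\frac{(1+2\eta)\tau}{I_d(T)},\qquad\kappa_\ell=\frac\tau{Rc}.$$

Set $c_{\ell r}=c$ for $\ell\le r\le\ell+d-1$, and $c_{\ell r}=0$ otherwise. Every class has load $\tau$ in each region of its window.

Consider the region $r=\ell+k-1$, where $1\le k\le d$. It is used by at most $d-k$ classes before $\ell$, and by at most $k$ classes from $\ell$ onwards. Thus $\lambda_{\ell r}\le T-k\tau$ and $s_{\ell r}\le k\tau$. By monotonicity of $J$,

$$\rho_\ell\ge c\sum_{k=1}^dJ(T-k\tau,k\tau)=\frac{c\,I_d(T)}\tau=1+2\eta.$$

Here $\sum_\ell\kappa_\ell=L\,I_d(T)/((1+2\eta)R)$. This proves (12).

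Finally, choose $T$ with $I(T)=I_{\max}$ and take $\eta$ small. In the graded case, take $L$ large. In the topographic case, take first $d$ and then $L$ large. By (13), the limit in (12) then exceeds $I_{\max}-\varepsilon$. ∎

### 4.6. Uniform addresses of equal activity

If the addresses are prescribed to be uniform and of equal activity, the grading can be introduced during learning.

**Proposition 4.5.** (Thinned learning: search capacity.) *In the sparse limit, take the graded design of the Theorem. Let all presented addresses be uniformly chosen sets of $a$ units. Let a memory of class $\ell$ be learned by (1) from a uniformly chosen subset of $a_{\ell1}$ of these units.*

*Suppose that each cue is generated from the presented address, independently of this subset. Suppose also that it contains at least a fixed positive fraction of the presented address and at most $\sqrt n$ units in all. Then EB retrieval attains the graded limit in (12). Address completion is restricted to the learned units.*

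**Proof.** The learned subsets have exactly the law of the graded design. Given the presented address and the cue, the number of learned units in the cue is hypergeometric. Its mean is of order $\Lambda$, and its variance is at most its mean. So it is at least three with probability $1-o(1)$. The cue is thus admissible for the learned subset, and the Theorem applies. The completion capacity is $o(1)$ whether it refers to the learned or to the presented address. ∎

Even with both the ensemble and the learning rule unchanged, $\ln2$ is not an upper bound. To show this, we keep $q$ fixed and replace (7) and (8) by the "definite defectives" rule of Aldridge et al. (2014).

In column $j$, call a listed address a *candidate* if $C_{ij}=1$ for all its units $i$. Put $\hat y_j^\nu=1$ if $x^\nu$ is a candidate and one of its units lies in no other candidate. The cost remains $O(n^4)$.

**Proposition 4.6.** (Standard ensemble: fixed activity ratio.) *Let the synapses be reliable and the cues admissible. Fix $q\le1/2$, $a\ge3$ and $T>0$. Store $M=\lfloor Tn/(qa)\rfloor$ memories with uniform addresses of activity $a$. With the rule just described,*

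$$S\to\frac T{qa}\big[h(q(1-\beta))-qh(\beta)\big],\qquad\beta=\Big(1-e^{-T-T(1-q)(1-e^{-T})^{a-1}/q}\Big)^a. \tag{18}$$

*For $a=20$, $q=2^{-19}$ and $T=\ln2$, the limit exceeds $0.704>\ln2$.*

**Proof.** Proposition 4.2 applies. Failures of the address phase change the error probabilities by $o(1)$, which does not affect the limit because $q$ is fixed. So we may work with the true list.

Every active address is a candidate. If unit $i$ lies in only one candidate, that candidate must be the active address that set $C_{ij}=1$. There are therefore no false alarms.

Let $\mu$ be active, and consider the incidence graph of addresses and units. Addresses have degree $a$, and unit degrees are binomial with mean tending to $T/q$. Explore the graph from $x^\mu$ up to distance four. The number of vertices found is bounded in probability, so the chance of meeting a vertex twice tends to zero. The neighborhood thus converges in law to a tree in which each unit lies in a Poisson number of further addresses, with mean $T/q$. Each of these addresses has $a-1$ further units.

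In this tree, take an address that shares a unit with $x^\mu$. It is a candidate if it is active, or if it is inactive and each of its $a-1$ further units is covered by another active address. This has probability

$$\pi=q+(1-q)(1-e^{-T})^{a-1},$$

independently for different such addresses. Each unit of $x^\mu$ thus lies in no other candidate with probability $e^{-T\pi/q}$, independently of the other units. This gives the miss probability in (18). The formula for $S$ follows from $t(q,0,\beta)=h(q(1-\beta))-qh(\beta)$.

For the stated parameters, $(1-e^{-T})^{a-1}=q$, so $e^{-T\pi/q}>1/4$. Hence $\beta<(3/4)^{20}<0.0032$ and $h(\beta)<0.032$. The inequality $h(x)\ge x\log(1/x)+x(1-x)\log e$ gives

$$t(q,0,\beta)/q>0.9968\,(19+1.44)-0.032>20.34.$$

Thus $\lim S>20.34\,(\ln2)/20>0.704$. ∎

## 5. Numerical values

For reliable synapses and $T=\ln2$, formula (11) becomes

$$I_L(\ln2)=-\frac1L\sum_{k=0}^{L-1}2^{-k/L}\ln\big(1-2^{k/L-1}\big).$$

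The table lists this limit, which the graded design approaches as $\eta\to0$. The entries are evaluations of the formula, not simulation results.

| Activity levels $L$ | Search capacity (bit/synapse) | Ratio of largest to smallest address activity |
|---|---|---|
| 1 | 0.693 | 1 |
| 2 | 0.781 | 1.25 |
| 4 | 0.853 | 1.58 |
| 8 | 0.907 | 1.96 |

Two activity levels that differ by a quarter already pass $\ln2$. By (13), the gap to one bit is $O(\log L/L)$.

If every synapse is flipped with probability $p<1/2$, the attainable limit is $I_{\max}=1-h(p)$. If synapses are missing independently, at known positions, it is one bit per existing synapse.

## 6. Conclusions

### 6.1. Implications of the analysis

The recognition argument behind the bound $\ln2$ tests each candidate memory against the matrix in isolation. Our results show that the bound does not extend to retrieval rules that use one memory to explain the cross talk in another. They make no claim that CB retrieval itself exceeds it.

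In the regime studied here, the three classical losses of the Willshaw memory can be removed together in polynomial time. A poor cue costs no capacity, because three units identify the address. With graded or topographic addresses, cross talk costs arbitrarily little, because it can be explained class by class. Synaptic noise then costs only what Shannon's bound requires. For these ensembles, no binary learning rule can improve asymptotically on the efficiency attainable with one-shot clipped Hebbian learning.

### 6.2. Restrictions of the new BAM model

The content activity must exceed $\sqrt n$ by a power of $n$. This is what makes a single memory visible in the overlaps of four rows. The addresses then carry a vanishing share of the stored information. Contents are recovered with vanishing relative error, not exactly. EB retrieval also decodes other memories along with the requested one, so it is not a threshold dynamics on $2n$ neurons. All statements are limits, and we claim nothing about networks of a few thousand units.

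Two questions remain open. The first is whether polynomial-time retrieval can exceed $\ln2$ when both layers have logarithmic activity. The second is whether it can do so in the sparse limit with uniform addresses of equal activity and without thinning. Proposition 4.6 settles the latter only for a fixed ratio $b/n$.

## References

Ahmadi, M. J., & Duman, T. M. (2021). Random spreading for unsourced MAC with power diversity. arXiv:2104.12186.

Aldridge, M., Baldassini, L., & Johnson, O. (2014). Group testing algorithms: bounds and simulations. *IEEE Trans. Inf. Theory*, *60*, 3671–3687.

Aldridge, M., Johnson, O., & Scarlett, J. (2019). Group testing: an information theory perspective. *Found. Trends Commun. Inf. Theory*, *15*, 196–392.

Buckingham, J., & Willshaw, D. (1992). Performance characteristics of associative nets. *Network*, *3*, 407–414.

Chen, S., Song, Z., Tao, R., & Zhang, R. (2022). Symmetric sparse Boolean matrix factorization and applications. *Innovations in Theoretical Computer Science*. arXiv:2102.01570.

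Coja-Oghlan, A., Gebhard, O., Hahn-Klimroth, M., & Loick, P. (2021). Optimal group testing. *Combin. Probab. Comput.*, *30*, 811–848.

Coja-Oghlan, A., Hahn-Klimroth, M., Hintze, L., Kaaser, D., Krieg, L., Rolvien, M., & Scheftelowitsch, O. (2024). Noisy group testing via spatial coupling. arXiv:2402.02895.

Dubhashi, D., & Ranjan, D. (1998). Balls and bins: a study in negative dependence. *Random Struct. Algorithms*, *13*, 99–124.

Gripon, V., Heusel, J., Löwe, M., & Vermet, F. (2016). A comparative study of sparse associative memories. *J. Stat. Phys.*, *164*, 105–129.

Halpern, Y., & Sontag, D. (2013). Unsupervised learning of noisy-or Bayesian networks. arXiv:1309.6834.

Hardy, G. H., Littlewood, J. E., & Pólya, G. (1952). *Inequalities* (2nd ed.). Cambridge: Cambridge University Press.

Joag-Dev, K., & Proschan, F. (1983). Negative association of random variables, with applications. *Ann. Statist.*, *11*, 286–295.

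Joseph, A., & Barron, A. R. (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inf. Theory*, *60*, 919–942.

Knoblauch, A. (2003). Optimal matrix compression yields storage capacity 1 for binary Willshaw associative memory. *Lecture Notes in Computer Science*, *2714*, 325–332.

Knoblauch, A., & Palm, G. (2020). Iterative retrieval and block coding in autoassociative and heteroassociative memory. *Neural Comput.*, *32*, 205–260.

Knoblauch, A., Palm, G., & Sommer, F. T. (2010). Memory capacities for synaptic and structural plasticity. *Neural Comput.*, *22*, 289–341.

Kosko, B. (1987). Adaptive bidirectional associative memories. *Appl. Optics*, *26*, 4947–4960.

Löwe, M., & Vermet, F. (2026). On associative neural networks for sparse patterns with huge capacities. arXiv:2603.26217.

Palm, G. (1980). On associative memory. *Biol. Cybern.*, *36*, 19–31.

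Sommer, F. T., & Palm, G. (1999). Improved bidirectional retrieval of sparse patterns stored by Hebbian learning. *Neural Networks*, *12*, 281–297.

Steinbuch, K. (1961). Die Lernmatrix. *Kybernetik*, *1*, 36–45.

Willshaw, D. J., Buneman, O. P., & Longuet-Higgins, H. C. (1969). Non-holographic associative memory. *Nature*, *222*, 960–962.
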